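# Active multiple testing when the proxies have seen part of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy statistics can be used to choose which $B$ of $K$ hypotheses to test. If the proxies are independent of the test data, it suffices to correct for $B$ hypotheses. The proxy filter of Xu et al. (2025) allows any dependence and corrects for all $K$. We determine how far this correction can be lowered when the data consist of independent records and the proxies see each record independently with probability $\varepsilon$. The proxies and the valid test statistics are otherwise arbitrary.

We give a formula for the worst-case effective number of hypotheses at a p-value threshold $t$, correct within a factor of 3 in finite samples. It yields an e-value filter with false discovery rate (FDR) control that keeps every discovery of the original one. We also find the exact asymptotic constant when $\varepsilon$ is fixed, $t\le B/K\to0$, and $\log(K/B)/\log(1/t)$ has a positive limit $\theta$ outside a countable set. The effective number is asymptotic to $K$ if $\theta<\varepsilon$. It is asymptotic to $K\{1-(1-\varepsilon)^s\}$ if $1/(s+1)<\theta<1/s$ and $\varepsilon\le1/(2s+1)$ for an integer $s$. In a sparse two-point benchmark with signals above a small cutoff, the same constant determines the optimal limiting power of all FDR controlling procedures that see only the proxies and $o(K)$ true statistics.

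## 1 Introduction

Large screens can seldom afford a valid test of every hypothesis. Xu, Wang, Wasserman, Roeder and Ramdas (2025) let cheap *proxy* statistics decide which expensive *true* statistics are computed. They control the FDR with no assumption on how the two depend on each other. This freedom has a price: their proxy filter may query only $B$ hypotheses, yet it corrects for all $K$. A two-stage method with an independent first stage corrects only for $B$.

Dependence often has a specific source, namely that the proxy was built from some of the same records. If a proxy has seen one percent of the data, is the right correction close to $B$, close to $K$, or somewhere between? We study this question in the following setting.

**Definition 1.** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-overlap model* has three mutually independent parts:

- data $Z=(Z_1,\dots,Z_n)$, consisting of any number of independent records with arbitrary distributions;
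- a set $L\subseteq[n]$ containing each index independently with probability $\varepsilon$;
- arbitrary outside information $W$, which includes any randomization used by the proxies.

The proxy data are $X=(L,(Z_j)_{j\in L},W)$. The proxies, and the set $\mathcal S\subseteq[K]$ of selected hypotheses, are functions of $X$. The true p-values $P_i$ or e-values $E_i\ge0$ are functions of $Z$. For $i$ in the set $\mathcal N$ of nulls, they satisfy $\mathbb P(P_i\le t)\le t$ for all $t\in[0,1]$, or $\mathbb E[E_i]\le1$. The selection *has budget $B$* if $\mathbb E|\mathcal S|\le B$.

Dependence between hypotheses is unrestricted. An upper bound on the overlap is enough, since a proxy can discard records at random. Throughout, $1\le B<K$ and $\alpha\in(0,1)$.

**Outline.** The rest of this section states our results on the effective number of hypotheses and discusses applications. Section 2 proves these results. Section 3 turns them into procedures with FDR control, and Section 4 proves a matching bound on the power of any querying procedure. Section 5 evaluates the finite-sample bounds numerically.

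### 1.1 The effective number of hypotheses: between $B$ and $K$

For $t\in(0,1)$, define
$$
m^*(t):=\sup\ \frac1t\sum_{i\in\mathcal N}\mathbb P(i\in\mathcal S,\ P_i\le t),
$$
where the supremum is over all $\varepsilon$-overlap models with budget $B$. With independent proxies this quantity would be $B$. With arbitrarily dependent proxies it would be $K$ whenever $t\le B/K$.

Put $k:=\lfloor1/\varepsilon\rfloor$ and
$$
m(t):=\min\Big\{K,\ \min_{s=0,1,2,\dots}\Big(\frac{sK}{k}+B\,t^{-1/(s+1)}\Big)\Big\}.
$$

**Theorem 1.** For all $K$, $B$, $\varepsilon$ and $t$, we have $m(t)/3\le m^*(t)\le m(t)$.

To state the exact constant, let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Bern}(\varepsilon)$ variables. For $\theta\in(0,1]$, put
$$
C(\varepsilon,\theta):=\sup_w\ \mathbb P\Big(\sum_jw_j\xi_j\ge\theta\Big),
$$
where $w$ ranges over probability vectors of any finite length. Call $\theta$ *regular* if the function $C(\varepsilon,\cdot)$ on $(0,1]$ is continuous at $\theta$. This function is nonincreasing, so all but countably many $\theta$ are regular.

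**Theorem 2.** Fix $\varepsilon$ and a regular $\theta\in(0,1]$. If $t\le B/K\to0$ and $\log(K/B)/\log(1/t)\to\theta$, then
$$
m^*(t)/K\longrightarrow C(\varepsilon,\theta).
$$

The function $C$ is known from a betting problem (Csóka, 2015; Fokkink, Meester and Pelekis, 2020). We claim no novelty for the following values, which we verify in Appendix A.1.

**Proposition 1.**

1. $\varepsilon\le C(\varepsilon,\theta)\le\varepsilon/\theta$, and $C(\varepsilon,\theta)=1$ if $\theta<\varepsilon$.
2. $C(\varepsilon,\theta)=\varepsilon$ for all $\theta$ close enough to 1. In particular, $\theta=1$ is regular.
3. If $s\ge1$ is an integer, $1/(s+1)<\theta\le1/s$ and $\varepsilon\le1/(2s+1)$, then $C(\varepsilon,\theta)=1-(1-\varepsilon)^s$.

Thus there is a threshold at $\theta=\varepsilon$. Below it, the correction $K$ of Xu et al. cannot be improved to first order. Above it, the correction falls by a constant factor, but never below $\varepsilon K$. For example, suppose that $\varepsilon=0.01$, $t=\alpha/K$ and $B=K^{0.4}$. Then the effective number of hypotheses is asymptotic to $K/100$, although only $K^{0.4}$ are tested.

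### 1.2 Motivating applications

If $L$ is known and the true statistics can be recomputed without those records, sample splitting restores the correction $B$. Our results concern settings where this is not possible.

1. *Pretrained predictors.* A model that supplies proxies may have been trained on an unknown random part of the test data.
2. *Overlapping cohorts.* Summary statistics from an earlier genetic study may share unidentified participants with the current study. Our worst cases resemble rare variants, where a few carriers supply all the evidence.
3. *Pilot analyses.* Endpoints may be chosen on a random pilot sample, while the final analysis is required to include every patient.

**Related work.** The closest work is Xu et al. (2025). Kuang, Gang and Xia (2025) add an exact budget and an admissibility theory, with separate p-value constructions for independent and arbitrarily dependent proxies. Two-stage and independent filtering methods lie at the independent end (Bourgon, Gentleman and Huber, 2010; Dai et al., 2012). Dale et al. (2026) express the covariance of asymptotically linear statistics through their data overlap. Our results concern arbitrary statistics at the small thresholds used in multiple testing.

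Other work bounds selection effects through information. Blanc (2023) bounds the mutual information of subsampling queries, and Banerjee (2026) adds a leakage penalty to the noncoverage probability. In our model, the strongest standard bound we know follows from Shearer's lemma (Chung et al., 1986). For an event $A$ determined by $X$ and an event $G$ determined by $Z$, it gives
$$
\mathbb P(A\mid G)\le\frac{\varepsilon\log(1/\mathbb P(G))+\log2}{\log(1/\mathbb P(A))}.
$$
Its limit $\varepsilon/\theta$ is Markov's bound on $C$. This limit is exact at $\theta=1$, but too large everywhere else in the range of Proposition 1(3). The bound also fails to recover independence as $\varepsilon\to0$, so it does not give Theorem 1.

Our proofs borrow several ideas. Averaging over disjoint subsamples is due to Hoeffding (1963). The duality between fractional matchings and weighted sums is used as in Alon et al. (2012), and we combine it with the inequality of Finner (1992). The procedures build on e-BH and boosting (Wang and Ramdas, 2022), compound e-values (Ignatiadis, Wang and Ramdas, 2024) and uniform randomization (Xu and Ramdas, 2023).

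## 2 The validity of selection under overlap

We call an event determined by $X$ a *proxy event*, and an event determined by $Z$ a *true event*. We bound the probability that both occur, and then construct examples that match the bounds.

### 2.1 A finite-sample bound

**Proposition 2.** Let $A$ be a proxy event, $G$ a true event and $s\ge0$ an integer. Then
$$
\mathbb P(A\cap G)\le\frac sk\,\mathbb P(G)+\mathbb P(A)\,\mathbb P(G)^{s/(s+1)}.\tag{1}
$$
For every null e-value $E$ and every $x>0$,
$$
\mathbb E[\mathbf 1_A\min(E,x)]\le\frac sk+\mathbb P(A)\,x^{1/(s+1)}.\tag{2}
$$

*Proof.* Give each record an independent uniform label $V_j\in[0,1)$. The sets
$$
L_r=\{j:(r-1)\varepsilon\le V_j<r\varepsilon\},\qquad r\in[k],
$$
are disjoint, and each has the distribution of $L$. Let $A_r$ be the event $A$ evaluated with $L_r$ in place of $L$, and let $Y=\sum_r\mathbf 1_{A_r}$. With $b=\mathbb P(G)$,
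$$
k\,\mathbb P(A\cap G)=\mathbb E[Y\mathbf 1_G]\le sb+\mathbb E[(Y-s)_+\mathbf 1_G].
$$

Condition on $(V,W)$. The event $G$ still has probability $b$. The events $A_r$ are now independent, because they use disjoint records. Let $\sigma$ be the sum of their conditional probabilities. Counting ordered tuples of $s+1$ distinct events gives
$$
\mathbb E[(Y-s)_+^{s+1}\mid V,W]\le\mathbb E[Y(Y-1)\cdots(Y-s)\mid V,W]\le\sigma^{s+1}.
$$
By Hölder's inequality, $\mathbb E[(Y-s)_+\mathbf 1_G\mid V,W]\le\sigma b^{s/(s+1)}$. Since $\mathbb E[\sigma]=k\,\mathbb P(A)$, this proves (1).

For (2), take $G=\{E>y\}$ in (1) and integrate over $y\in(0,x)$. We have $\int_0^x\mathbb P(E>y)\,dy\le1$, so Hölder's inequality gives $\int_0^x\mathbb P(E>y)^{s/(s+1)}dy\le x^{1/(s+1)}$. ∎

The proof needs only $k$ disjoint copies of $L$. It therefore also covers a uniformly random pilot sample of fixed size at most $n/k$.

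**Proposition 3.** Let $c_s:=1-(1-\varepsilon)^s$. For every integer $s\ge1$, there is an $\varepsilon$-overlap model with budget $B$ and $K$ independent null hypotheses such that
$$
\frac1t\sum_i\mathbb P(i\in\mathcal S,\ P_i\le t)=\min\{c_sK,\ Bt^{-1/s}\}.
$$

*Proof.* Give each hypothesis its own $s$ records, independent and uniform on $[0,1]$. Let $P_i$ be the $s$th power of their maximum, so that $P_i$ is uniform. Put $u=t^{1/s}$ and $q=\min\{1,B/(c_suK)\}$.

Select hypothesis $i$ if one of its records lies in $L$, the first such record is at most $u$, and an independent $\mathrm{Bern}(q)$ coin equals 1. Then $\mathbb P(i\in\mathcal S)=qc_su\le B/K$. The event $P_i\le t$ means that all $s$ records are at most $u$. Hence $\mathbb P(i\in\mathcal S,P_i\le t)=qc_st$. ∎

*Proof of Theorem 1.* Apply (1) with $A=\{i\in\mathcal S\}$ and $G=\{P_i\le t\}$, and sum over the nulls. Together with the trivial bound $m^*(t)\le K$, this gives $m^*(t)\le m(t)$.

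For the lower bound, let $s\ge0$ be the smallest integer with $c_{s+1}K>Bt^{-1/(s+1)}$. It exists because the two sides tend to $K$ and $B$ as $s$ grows. Proposition 3 with $s+1$ attains the value $Bt^{-1/(s+1)}$. If $s\ge1$, then by minimality Proposition 3 with $s$ attains $c_sK$. If $s=0$, then $c_sK=0$.

Since $\varepsilon>1/(k+1)$, we have $c_k\ge1-(k/(k+1))^k\ge1/2$. The sequence $(c_j)$ is increasing and concave with $c_0=0$, so $\min(1,s/k)\le2c_s$. Therefore
$$
m(t)\le K\min(1,s/k)+Bt^{-1/(s+1)}\le2c_sK+Bt^{-1/(s+1)}.
$$
One of the examples thus attains at least $m(t)/3$. ∎

### 2.2 A bound with the exact constant

Proposition 2 compares $k$ disjoint subsamples. To obtain the exact constant, we also compare subsamples that intersect.

**Proposition 4.** Let $0<\theta_0<\varphi\le1$ and $\eta>0$. There is a constant $\Lambda$, depending only on $\varepsilon,\theta_0,\varphi,\eta$, such that every proxy event $A$ and true event $G$ satisfy
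$$
\mathbb P(A\cap G)\le\big(C(\varepsilon,\theta_0)+\eta\big)\,\mathbb P(G)+\Lambda\,\mathbb P(A)\,\mathbb P(G)^{1-\varphi}.
$$

*Proof.* We use the following case of the inequality of Finner (1992). Let $Y_1,\dots,Y_N$ be independent. For each $I$ in a family of subsets of $[N]$, let $A_I$ be an event determined by $(Y_j)_{j\in I}$. If $z_I>0$ and $\sum_{I\ni j}z_I\le1$ for every $j$, then
$$
\mathbb P\Big(\bigcap_IA_I\Big)\le\prod_I\mathbb P(A_I)^{z_I}.\tag{3}
$$

*Reduction to $N$ blocks.* Choose $N$ with $2/\sqrt N\le\eta(\varphi-\theta_0)$. Put $d=\lceil\varepsilon N\rceil$ and $\Gamma=\binom Nd$. Assign the records independently and uniformly to $N$ blocks, and retain each record independently with probability $\varepsilon N/d$. For a $d$-subset $I$ of $[N]$, let $L_I$ be the set of retained records in the blocks of $I$. Each $L_I$ has the distribution of $L$.

Let $A_I$ be $A$ evaluated with $L_I$, and let $\mathcal H=\{I:A_I\text{ occurs}\}$. Then
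$$
\mathbb P(A\cap G)=\mathbb E\big[\mathbf 1_G\,|\mathcal H|/\Gamma\big].\tag{4}
$$
Let $\nu(\mathcal H)$ be the maximum of $\sum_{I\in\mathcal H}z_I$ over $z\ge0$ such that $\sum_{I\ni j}z_I\le1$ for all $j$. We show that $\mathcal H$ is small when $\nu(\mathcal H)\le1/\varphi$, and that the other case is rare.

*The case $\nu(\mathcal H)\le1/\varphi$.* Fix such a family. By linear programming duality, there are nonnegative weights on $[N]$, of total at most $1/\varphi$, that give each $I\in\mathcal H$ weight at least 1. Hence some probability vector $w$ has $w(I):=\sum_{j\in I}w_j\ge\varphi$ for all $I\in\mathcal H$.

Order $[N]$ uniformly at random. Let $I$ consist of the first $d$ elements and $I'$ of the first $N'$, where $N'\sim\mathrm{Bin}(N,\varepsilon)$ is independent of the order. Then $I'$ contains each element independently with probability $\varepsilon$. Also,
$$
\mathbb E[w(I\setminus I')]=\frac{\mathbb E[(d-N')_+]}N\le\frac{1+\sqrt N/2}N\le\frac2{\sqrt N}.
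$$
By Markov's inequality,
$$
|\mathcal H|/\Gamma\le\mathbb P(w(I')\ge\theta_0)+\mathbb P\big(w(I\setminus I')>\varphi-\theta_0\big)\le C(\varepsilon,\theta_0)+\eta.\tag{5}
$$

*The case $\nu(\mathcal H)>1/\varphi$.* Call this event $D$. Let $\Omega$ consist of $W$, the block assignment and the retention coins. Given $\Omega$, the blocks of data are independent, and $A_I$ depends only on the blocks in $I$. Put $\sigma=\sum_I\mathbb P(A_I\mid\Omega)$, so that $\mathbb E[\sigma]=\Gamma\,\mathbb P(A)$.

A fixed family $\mathcal H_0$ with $\nu(\mathcal H_0)>1/\varphi$ has a feasible $z$ of total exactly $1/\varphi$. Applying (3) on the support of $z$ gives $\mathbb P(\mathcal H=\mathcal H_0\mid\Omega)\le\sigma^{1/\varphi}$. There are at most $2^\Gamma$ families, so $\mathbb P(D\mid\Omega)\le2^\Gamma\sigma^{1/\varphi}$. Since $G$ is independent of $\Omega$,
$$
\mathbb P(D\cap G\mid\Omega)\le\mathbb P(D\mid\Omega)^\varphi\,\mathbb P(G)^{1-\varphi}\le2^\Gamma\sigma\,\mathbb P(G)^{1-\varphi}.
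$$
Taking expectations and using (4) and (5) proves the claim with $\Lambda=\Gamma2^\Gamma$. ∎

The matching example needs neither small samples nor statistics that favor particular records.

**Proposition 5.** Let $\theta$ be regular and $0<c<C(\varepsilon,\theta)$. Let $a,t\to0$ with $\log a/\log t\to\theta$. For every $n\ge n_0(\varepsilon,\theta,c)$, there are $\varepsilon$-overlap models with $n$ i.i.d. records, a permutation-invariant true event $G$ and a proxy event $A$ such that
$$
\mathbb P(G)=t,\qquad\mathbb P(A\mid G)=c,\qquad\mathbb P(A\setminus G)=o(a).
$$

*Proof.* If $\theta<1$, regularity gives $\theta'\in(\theta,1]$ and positive weights $w_1,\dots,w_J$ of sum 1 such that
$$
\bar c:=\mathbb P\Big(\sum_jw_j\xi_j\ge\theta'\Big)>c.
$$
If $\theta=1$, take $J=w_1=\theta'=1$, so that $\bar c=\varepsilon>c$.

Each record carries $J$ independent binary marks. Mark $j$ is present with probability $1-(1-t^{w_j})^{1/n}$, so it appears somewhere in the sample with probability $t^{w_j}$. Let $G$ be the event that every mark appears. Then $\mathbb P(G)=t$.

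Let $A_0$ be the event that the marks appearing in the records of $L$ have total weight at least $\theta'$. If $\theta=1$, then $A_0\subseteq G$. Otherwise, a union bound over sets of marks gives $\mathbb P(A_0)\le2^Jt^{\theta'}=o(a)$.

Given $G$, choose for each mark a uniformly random record that carries it. These $J$ indices are independent, uniform on $[n]$ and independent of $L$. They are distinct except with probability at most $J^2/n$. Hence $\mathbb P(A_0\mid G)\ge\bar c-J^2/n$, which is at least $c$ once $n\ge J^2/(\bar c-c)$. Intersecting $A_0$ with an independent coin flip gives an event $A$ with $\mathbb P(A\mid G)=c$. ∎

*Proof of Theorem 2.* Given $\eta>0$, choose $\theta_0<\varphi<\theta$ with $C(\varepsilon,\theta_0)\le C(\varepsilon,\theta)+\eta$. Summing Proposition 4 over the nulls gives
$$
m^*(t)/K\le C(\varepsilon,\theta)+2\eta+\Lambda(B/K)t^{-\varphi}.
$$
The last term is $t^{\theta-\varphi+o(1)}$, which tends to zero.

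For the lower bound, apply Proposition 5 with $a=B/K$. Take $K$ independent copies, select a hypothesis on its event $A$, and set $P_i=t$ on its event $G$ and $P_i=1$ otherwise. Since $c<1$ and $t\le a$, eventually $\mathbb P(A)=ct+o(a)\le a$. The budget is therefore met, and $m^*(t)\ge cK$. Let $c\uparrow C(\varepsilon,\theta)$. ∎

## 3 False discovery rate (FDR) control

For a discovery set $\mathcal R$, write $\mathrm{FDP}=|\mathcal R\cap\mathcal N|/\max(|\mathcal R|,1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

### 3.1 The e-value proxy filter with a smaller correction

For $M>\alpha$, the procedure e-PF$(M)$ queries the e-values in $\mathcal S$. It finds the largest $r$ such that at least $r$ of them are at least $M/(\alpha r)$, and rejects those hypotheses. If there is no such $r$, it rejects nothing. The e-PF procedure of Xu et al. is e-PF$(K)$. With $\mathcal S=[K]$, this is the e-BH procedure.

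**Theorem 3.** Let $t=\alpha/M$. Over all $\varepsilon$-overlap models with budget $B$, the procedure e-PF$(M)$ satisfies
$$
1-e^{-t\,m(t)/3}\le\sup\mathrm{FDR}\le t\,m(t).
$$
In particular, the choice $M=m(\alpha/K)$ gives $\mathrm{FDR}\le\alpha$ and retains every discovery of e-PF.

*Proof.* A rejected hypothesis has $E_i\ge1/(t|\mathcal R|)$, so $1/|\mathcal R|\le t\min(E_i,1/t)$. Hence
$$
\mathrm{FDR}\le t\sum_{i\in\mathcal N}\mathbb E\big[\mathbf 1\{i\in\mathcal S\}\min(E_i,1/t)\big].
$$
The sum is at most $K$, and by (2) it is at most $sK/k+Bt^{-1/(s+1)}$ for every $s$.

For the lower bound, take the example in the proof of Theorem 1 and set $E_i=\mathbf 1\{P_i\le t\}/t$. The FDP is 1 as soon as one of the events $\{i\in\mathcal S,P_i\le t\}$ occurs. These events are independent, and their probabilities sum to at least $t\,m(t)/3$.

Finally, $M=m(\alpha/K)$ is at most $K$, so the thresholds are no larger than those of e-PF. Since $m$ is nonincreasing, $m(\alpha/M)\le M$, and the upper bound is at most $\alpha$. ∎

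### 3.2 The p-value proxy filter: the harmonic factor returns

The PF procedure of Xu et al. replaces the unselected p-values by 1 and applies the Benjamini–Hochberg procedure at level $\alpha$. Let $\ell_B=\sum_{r=1}^B1/r$. A harmonic factor usually reflects dependence between p-values. Under overlap it appears even when they are independent.

**Proposition 6.** Let $B$ be an integer. In every $\varepsilon$-overlap model with $|\mathcal S|\le B$, PF satisfies
$$
\mathrm{FDR}\le\alpha\,\ell_B\,m(\alpha/K)/K.
$$
In some such model, the true p-values are independent and
$$
\mathrm{FDR}\ge\big(1-e^{-\varepsilon\ell_B}\big)\big(1-e^{-\alpha(1-B/K)/2}\big).
$$

The proof is in Appendix A.2. If $\varepsilon\ell_B\le1$ and $K\to\infty$ with the other parameters fixed, both bounds are of order $\alpha\varepsilon\ell_B$. In this regime, independence between hypotheses improves the worst case by at most a constant factor.

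### 3.3 The boosted proxy filter

The choice $M=m(\alpha/K)$ is tuned to a single discovery. We now give a procedure that adapts to the number of discoveries.

Call $(c,\Lambda,\varphi)\in[\varepsilon,1]\times[0,\infty)\times(0,1]$ a *valid triple* if
$$
\mathbb P(A\cap G)\le c\,\mathbb P(G)+\Lambda\,\mathbb P(A)\,\mathbb P(G)^{1-\varphi}
$$
for all proxy events $A$ and true events $G$ in all $\varepsilon$-overlap models. The triple $(1,0,1)$ is valid. So are $(s/k,1,1/(s+1))$ for $1\le s\le k$, and the triples of Proposition 4 with $c$ capped at 1.

For $y\in[1,K]$, put
$$
\kappa(y):=\inf\Big\{c:\ (c,\Lambda,\varphi)\text{ is valid and }\Lambda y^\varphi\le\frac{\varepsilon K}{B\log^2K}\Big\}.
$$
Set $\kappa(y)=1$ elsewhere. The function $\kappa$ is nondecreasing on $[1,K]$. Define
$$
\tilde E_i:=\frac{\mathbf 1\{i\in\mathcal S\}}{1+1/\log K}\int_0^{E_i}\frac{dy}{\kappa(y)}.
$$
The *boosted filter* draws one independent uniform variable $U$ and applies e-BH to $\tilde E_1/U,\dots,\tilde E_K/U$.

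**Theorem 4.** The boosted filter has $\mathrm{FDR}\le\alpha$ in every $\varepsilon$-overlap model with budget $B$.

*Proof.* Let $i$ be null and $y\in[1,K]$. Markov's inequality gives $\mathbb P(E_i>y)\le1/y$. Taking the infimum over the triples allowed in $\kappa(y)$, we get
$$
\mathbb P(i\in\mathcal S,\ E_i>y)\le\kappa(y)\,\mathbb P(E_i>y)+\mathbb P(i\in\mathcal S)\,\frac{\varepsilon K}{By\log^2K}.
$$
For $y\notin[1,K]$, the first term alone is an upper bound. Divide by $\kappa(y)\ge\varepsilon$ and integrate over $y$ to obtain
$$
\Big(1+\frac1{\log K}\Big)\mathbb E[\tilde E_i]\le1+\mathbb P(i\in\mathcal S)\frac K{B\log K}.
$$
Summing shows that $\sum_{i\in\mathcal N}\mathbb E[\tilde E_i]\le K$.

It remains to handle the randomization of Xu and Ramdas (2023). Fix $\tilde E$, and let $\mathcal R(u)$ be the discovery set when $U=u$. This set shrinks as $u$ grows. If $i\in\mathcal R(v)$, then $|\mathcal R(u)|\ge|\mathcal R(v)|\ge Kv/(\alpha\tilde E_i)$ for all $u\le v$. Hence $\int_0^vdu/|\mathcal R(u)|\le\alpha\tilde E_i/K$.

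Taking the supremum over such $v$ shows that hypothesis $i$ contributes at most $\alpha\tilde E_i/K$ to the conditional FDR. Now sum over the nulls and take expectations. ∎

The same proof applies if the infimum is restricted to any list of valid triples that includes $(1,0,1)$.

## 4 The optimal power of querying procedures

One might hope to beat a filter by querying adaptively, by checking hypotheses that the proxies discard, or by reporting hypotheses that were never queried. We now give a benchmark in which none of these helps.

A *querying procedure* sees all proxies $F_1,\dots,F_K$. It then queries true e-values one at a time, using earlier answers and its own randomness, and outputs any subset of $[K]$. It does not see $L$ or the records. We call it *valid* if $\mathrm{FDR}\le\alpha$ in every $\varepsilon$-overlap model.

**The benchmark.** Fix $0<\beta\le\rho<1$ and a signal strength $\lambda>0$. Put
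$$
\pi=K^{-\rho},\qquad a=K^{-\beta},\qquad B=3aK,\qquad t=\alpha\pi/\lambda.
$$
The hypotheses are independent, and each is non-null with probability $\pi$.

- A non-null has $F_i=1$ and $E_i=1/t$.
- A null has $F_i\sim\mathrm{Bern}(a)$ and, independently, $tE_i\sim\mathrm{Bern}(t)$.

Thus the proxies flag every signal and are in fact independent of the null e-values. Power is defined as $\mathbb E|\mathcal R\setminus\mathcal N|/(\pi K)$.

The boosted filter uses $\mathcal S=\{i:F_i=1\}$ if this set has at most $B$ elements, and $\mathcal S=\emptyset$ otherwise. It is valid by Theorem 4, and it does not need to know $\rho$ or $\lambda$.

**Theorem 5.** Fix $\varepsilon$ and $\alpha$. Suppose that $\theta=\beta/\rho$ is regular, write $C=C(\varepsilon,\theta)$, and let $\lambda>\alpha C$. The following hold in the benchmark as $K\to\infty$.

1. Every sequence of valid querying procedures with $o(K)$ expected queries has $\limsup\mathrm{Power}\le\min\{1,\lambda/C\}$.
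2. The boosted filter has $\mathrm{Power}\to\min\{1,\lambda/C\}$.
3. If $\lambda<1$, then e-PF has $\mathrm{Power}\to0$ for every rule that selects at most $B$ hypotheses from the proxies.

The proof is in Appendix A.3. For the first part, we build an overlap model whose proxies and e-values have exactly the benchmark distribution, but in which many of the flagged large e-values are null.

For $C<\lambda<1$, the boosted filter finds almost every signal and e-PF finds almost none. No valid procedure with $o(K)$ queries has full power below $\lambda=C$. By comparison, e-PF$(B)$, which would be valid for independent proxies, has full limiting power for every $\lambda>0$.

## 5 Numerical values

The table evaluates the finite-sample bounds for $K=10^6$, $B=100$, $\alpha=0.1$ and $t=\alpha/K$. The lower bound is the best value in Proposition 3. The last column is the factor by which Theorem 3 lowers every rejection threshold of e-PF.

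| Overlap $\varepsilon$ | Lower bound on $m^*(t)$ | $m(t)$, rounded up | $K/m(t)$ |
|---|---|---|---|
| 0.1 | 190,000 | 221,545 | 4.5 |
| 0.01 | 21,544 | 35,624 | 28.1 |
| 0.001 | 3,994 | 6,468 | 154.6 |

An overlap of one record in a thousand already raises the worst-case correction from 100 to at least 3,994.

## 6 Conclusion

When proxies see a random fraction $\varepsilon$ of independent records, the worst-case multiplicity of proxy filtering is within a factor of 3 of $m(t)$. In the regime of Theorem 2 it is asymptotic to $C(\varepsilon,\theta)K$. A fixed overlap can therefore allow a large constant-factor improvement on the filter of Xu et al., but the correction remains of order $K$.

Our lower bounds are worst cases over the true statistics, and a known parametric family may allow a smaller correction. The constant $\Lambda$ in Proposition 4 is very large, so Theorem 3 is the practical form of our results. The upper bounds do not cover proxies that are updated from queried true statistics. Finally, we do not evaluate $C$ beyond Proposition 1; doing so is the subject of Csóka's conjecture.

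## A Proofs

### A.1 Proof of Proposition 1

*Part 1.* A single weight gives $C\ge\varepsilon$, and Markov's inequality gives $C\le\varepsilon/\theta$. If $\theta<\varepsilon$, many equal weights give $C=1$ by the law of large numbers.

*Part 2.* If some $w_j>1-\theta$, then reaching $\theta$ requires $\xi_j=1$, which has probability $\varepsilon$. Otherwise the weighted sum has variance at most $\varepsilon(1-\theta)$. For $\theta>\varepsilon$, Chebyshev's inequality bounds the probability by $\varepsilon(1-\theta)/(\theta-\varepsilon)^2$. This is at most $\varepsilon$ when $\theta$ is close to 1.

*Part 3.* Taking $s$ equal weights gives the lower bound. For the upper bound we use the theorem of Frankl (2013): if $N\ge(2s+1)d-s$, a family of $d$-subsets of $[N]$ with no $s+1$ pairwise disjoint members has at most $\binom Nd-\binom{N-s}d$ members.

Pad a given $w$ with zeros to length $N$, and take $d=\lfloor\varepsilon N\rfloor$, so that $N\ge(2s+1)d$. Since $(s+1)\theta>1$, no $s+1$ sets of weight at least $\theta$ are pairwise disjoint. A uniformly random $d$-subset $I$ therefore satisfies
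$$
\mathbb P(w(I)\ge\theta)\le1-\binom{N-s}d\Big/\binom Nd.
$$
As $N\to\infty$, the left side tends to $\mathbb P(\sum_jw_j\xi_j\ge\theta)$ and the right side tends to $1-(1-\varepsilon)^s$. ∎

### A.2 Proof of Proposition 6

For the upper bound we use the summation of Benjamini and Yekutieli (2001). Let $V_r$ count the selected nulls with $P_i\le\alpha r/K$. Theorem 1 gives $\mathbb E[V_r]\le(\alpha r/K)\,m(\alpha/K)$. Since $|\mathcal R|\le B$ and $V_r$ is nondecreasing,
$$
\mathrm{FDP}\le\sum_{r=1}^{B-1}\frac{V_r}{r(r+1)}+\frac{V_B}B.
$$
Taking expectations proves the bound.

For the lower bound, take $B$ non-nulls with $P_i=0$ and $K-B$ nulls. Use one record for each $j=0,\dots,\lfloor\log_2B\rfloor$. There are at least $\ell_B$ records. Record $j$ marks each null independently with probability $\alpha2^{j-1}/K$.

For a null $i$, set $P_i=\alpha2^j/K$, where $j$ is the first record that marks $i$. Set $P_i=1$ if no record marks it. These p-values are independent. They are valid because $\sum_{h=0}^j2^{h-1}<2^j$.

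If $L$ is empty, select nothing. Otherwise let $j=\min L$ and $r=2^j$, and let $V$ be the number of nulls marked by record $j$. Select $\min(V,r)$ of these nulls, together with enough non-nulls to make $|\mathcal S|=r$. All selected p-values are at most $\alpha r/K$, so all are rejected. Thus
$$
\mathrm{FDP}=\min(V/r,1)\ge1-(1-1/r)^V.
$$
Given $L$, we have $V\sim\mathrm{Bin}(K-B,\alpha r/(2K))$. The right side therefore has conditional mean
$$
1-\Big(1-\frac\alpha{2K}\Big)^{K-B}\ge1-e^{-\alpha(1-B/K)/2}.
$$
Finally, $\mathbb P(L\ne\emptyset)\ge1-e^{-\varepsilon\ell_B}$. ∎

### A.3 Proof of Theorem 5

Let $n_1$ be the number of non-nulls. Since $\pi K\to\infty$, we have $n_1/(\pi K)\to1$ in $L^1$. Note also that $\log a/\log t\to\theta$.

**Part 1.** Fix $c\in(0,C)$. Then $c\alpha/\lambda<1$.

*A second model.* Again let each hypothesis be non-null independently with probability $\pi$. Give each null its own copy of the construction in Proposition 5, and set $E_i=\mathbf 1_G/t$. Put
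$$
\delta=\mathbb P(A\mid G^c)=o(a),\qquad a'=\frac{a-\delta}{1-\delta}.
$$
Set $F_i=1$ if $A$ occurs or an independent $\mathrm{Bern}(a')$ coin equals 1, and $F_i=0$ otherwise. Each null then satisfies
$$
\mathbb P(F_i=1\mid E_i=0)=a,\qquad c':=\mathbb P(F_i=1\mid E_i=1/t)=c+(1-c)a'\to c.
$$

For each non-null, set $E_i=1/t$ and draw $F_i\sim\mathrm{Bern}(\psi)$, where
$$
\psi=1-(1-\pi)(c'-a)\,t/\pi\longrightarrow1-c\alpha/\lambda\in(0,1).
$$
All these probabilities lie in $[0,1]$ for large $K$. Given $\mathcal N$, this is an $\varepsilon$-overlap model. A valid procedure therefore has $\mathbb E[\mathrm{FDP}]\le\alpha$ in it.

In both this model and the benchmark, the pairs $(F_i,E_i)$ are i.i.d. with
$$
\begin{aligned}
\mathbb P(E_i=1/t)&=\pi+(1-\pi)t,\\
\mathbb P(F_i=1,E_i=1/t)&=\pi+(1-\pi)at,\\
\mathbb P(F_i=1,E_i=0)&=(1-\pi)a(1-t).
\end{aligned}
$$
So the queries, their answers and $\mathcal R$ have the same distribution in the two models. In both, $\mathbb P(E_i=1/t\mid F_i=0)=t$.

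*The FDR in the second model.* Let $\mathcal T$ consist of the proxies, the procedure's randomness, and its queries and answers. The hypotheses are independent, and each query is determined by what was seen before it. Hence $\mathbb P(i\in\mathcal N\mid\mathcal T)$ equals $\mathbb P(i\in\mathcal N\mid F_i,E_i)$ if $i$ was queried, and $\mathbb P(i\in\mathcal N\mid F_i)$ otherwise. Put
$$
q:=\mathbb P(i\in\mathcal N\mid F_i=1,E_i=1/t)=\frac{(1-\pi)c't}{\pi+(1-\pi)at}\longrightarrow\frac{c\alpha}\lambda.
$$

A hypothesis with $E_i=0$ is certainly null. An unqueried hypothesis therefore has null probability at least $q$ if $F_i=1$, and at least $1-t$ if $F_i=0$. For large $K$ we have $1-t\ge q$. Thus $\mathbb P(i\in\mathcal N\mid\mathcal T)\ge q$ for every $i$, except possibly the queried ones with $F_i=0$ and $E_i=1/t$.

Let $Y$ count these exceptions. Each query produces one with conditional probability at most $t$. Hence $\mathbb E[Y]\le t\cdot o(K)=o(\pi K)$.

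Fix $\eta\in(0,1)$. On the event $\{|\mathcal R|\ge\eta\pi K,\ Y\le\eta^2\pi K\}$,
$$
\mathbb E[\mathrm{FDP}\mid\mathcal T]\ge q\,\frac{|\mathcal R|-Y}{|\mathcal R|}\ge q(1-\eta).
$$
By Markov's inequality, $\mathbb P(Y>\eta^2\pi K)\to0$. FDR control now gives
$$
\limsup\mathbb P(|\mathcal R|\ge\eta\pi K)\le\frac\lambda{c(1-\eta)}.
$$

*The power in the benchmark.* The last bound also holds in the benchmark, where
$$
\frac{|\mathcal R\setminus\mathcal N|}{\pi K}\le\eta+\mathbf 1\{|\mathcal R|\ge\eta\pi K\}+\Big(\frac{n_1}{\pi K}-1\Big)_+.
$$
Take expectations and let $K\to\infty$, then let $\eta\downarrow0$ and $c\uparrow C$. This gives the bound $\lambda/C$. Power is also at most 1.

**Part 2.** The number of flagged hypotheses is binomial with mean at most $2aK$, and $aK\to\infty$. With probability tending to one it is at most $B$, and then $\mathcal S$ contains every non-null.

Fix $\eta>0$ and choose $\theta_0<\varphi<\theta$ with $C(\varepsilon,\theta_0)\le C+\eta$. Let $\Lambda$ be as in Proposition 4. Since $\rho\varphi<\beta$,
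$$
\Lambda t^{-\varphi}=O(K^{\rho\varphi})=o\Big(\frac{\varepsilon K}{B\log^2K}\Big).
$$
Also $1\le1/t\le K$ for large $K$. Hence $\kappa\le C+2\eta$ on $[1,1/t]$, and every selected non-null has
$$
\tilde E_i\ge\frac{(1-o(1))\,\lambda}{\alpha\pi(C+2\eta)}.
$$
All non-nulls are rejected if each satisfies $\tilde E_i/U\ge K/(\alpha n_1)$. When they are all selected, this holds whenever
$$
U\le(1-o(1))\,\frac{n_1}{\pi K}\cdot\frac\lambda{C+2\eta}.
$$
So $\liminf\mathrm{Power}\ge\min\{1,\lambda/(C+2\eta)\}$. Let $\eta\downarrow0$. The filter makes at most $B=o(K)$ queries, so Part 1 gives the matching upper bound.

**Part 3.** In the benchmark, the null e-values are independent of the proxies. The expected number of selected nulls with $E_i>0$ is therefore at most $Bt=o(\pi K)$. Hence $\mathcal S$ contains at most $(1+o_{\mathbb P}(1))\pi K$ nonzero e-values.

To reject anything, e-PF needs at least $Kt/\alpha=\pi K/\lambda$ of them. For $\lambda<1$, this has probability tending to zero. Since $n_1/(\pi K)\to1$ in $L^1$, the power tends to zero. ∎
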